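# Sharp Adaptive Estimation of Quadratic Functionals: Two Corrections and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Klemelä's upper and lower bounds for adaptive estimation of a quadratic functional over $l_p$ bodies, $2<p<\infty$, in the irregular region. The statement in his 2005 manuscript needs two corrections, and we show that it fails if either is omitted. The adaptive factor must be replaced by its square root, and the grid must extend slightly beyond the range of adaptation. With these corrections we prove both bounds for his estimator, with his constants and over his whole range of parameters. The constants coincide for $p=4$.

**Mathematics Subject Classifications:** primary 62G07; secondary 62G20

**Key words and phrases:** adaptive estimation, exact constants, Lepski's method, quadratic functionals.

## 1 Introduction

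A quadratic functional of a rough signal is harder to estimate when the smoothness of the signal is unknown. Efromovich and Low (1996) showed that the price is a logarithmic factor. Other rate adaptive procedures were given by Laurent and Massart (2000), Cai and Low (2006), and Giné and Nickl (2008).

The constant in front of the rate was studied by Klemelä (2005), building on Donoho and Nussbaum (1990) and Klemelä and Tsybakov (2001). His Theorem 1 bounds this constant from both sides. Its proof, the only one we know of, takes two sections and nine appendices. We refer throughout to the manuscript dated March 17, 2005, and have not compared it with the journal version.

We observe
$$y_i=\theta_i+\varepsilon z_i,\qquad i=1,2,\dots,$$
with independent standard Gaussian $z_i$, and estimate $Q(\theta)=\sum_i i^{2\kappa}\theta_i^2$, where $\kappa\ge0$. The loss is the error raised to a power $\rho\ge1$. For a fixed $2<p<\infty$ the parameter spaces are
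$$\Theta_{s,L}=\Big\{\theta:\sum_i i^{q(s)}|\theta_i|^p\le L^{p/2}\Big\},\qquad q(s)=p(s+1/2)-1 .$$
They decrease in $s$ and increase in $L$. Put
$$r(s)=\frac{4(s-\kappa)}{4s+1},\qquad s^\#=2\kappa+\frac14 .$$
The irregular region is $\kappa<s<s^\#$, where $0<r(s)<1/2$.

We prove three things about this region.

1. On a slightly extended grid, Klemelä's upper bound holds at his rate $(\varepsilon^2\log\varepsilon^{-1})^{r(s)}$. With the corrected adaptive factor it holds at the faster rate $(\varepsilon^2\sqrt{\log\varepsilon^{-1}})^{r(s)}$.
2. His lower bound holds at the faster rate.
3. The lower bound is false at his rate, and the upper bound is false on his grid if large radii are allowed. So the theorem cannot be proved literally as printed.

His Theorem 2, on the regular region, is not considered here.

Section 2 contains the estimator, the theorem and a comparison with the original. Section 3 contains the proof, which uses no result from the papers cited.

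We write $\|X\|_k=(E_\theta|X|^k)^{1/k}$. Limits are taken as $\varepsilon\to0$, and inequalities are asserted for small $\varepsilon$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between positive constants. The letters $c,C$ denote positive constants depending only on the fixed parameters.

## 2 Definition of the estimator and results

**Scale of classes.** Fix $0<L_*<L^*<\infty$ and $s_*$ with
$$\max\{\kappa,\ (3-p+4\kappa)/(2p)\}<s_*<s^\#. \tag{1}$$
With constants $k_3,c_3>0$, let
$$\delta=\sqrt2\,\varepsilon^2,\qquad \ell=\log\delta^{-1},\qquad n=\log\ell,\qquad a=\sqrt n/\ell,\qquad \Delta=k_3(\log n)^{-c_3}.$$
Then $\Delta\to0$, $n\Delta\to\infty$ and $a=o(\Delta)$. The range of adaptation is the same as Klemelä's:
$$B=[s_*,s^*]\times[L_*,L^*],\qquad s^*=s^\#-\Delta .$$

### 2.1 Definition of the estimator

**Filter sequence.** Let $\bar p=p/(p-2)$ and $\phi_t(x)=x^{2\kappa}/(1+x^{q(t)})$. Define the following functions of $t$, all integrals being over $x\in(0,\infty)$:
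$$I_1=\int x^{q(t)}\phi_t^{\bar p},\qquad I_2=\int\phi_t^2,\qquad I_3=\int\phi_t^{4/(p-2)},\qquad I_4=\int x^{2\kappa}\phi_t^{2/(p-2)} .$$
Write $\beta(t)=I_1^{1/\bar p}$ and $v(t)=I_2^{1/2}$. The adaptive factor and the effective noise level are
$$d_t=\big[\rho\,(1-2r(t))\,\ell\big]^{\alpha},\qquad \gamma_t=\delta d_t,\qquad \alpha\in\{1/2,\,1\}.$$
Klemelä takes $\alpha=1$; the corrected value is $\alpha=1/2$. The cut-off $N_t$ and the filter are given by
$$N_t^{2t+1/2}=\frac{r(t)\,\beta(t)}{(1-r(t))\,v(t)\,\gamma_t},\qquad g_i(t)=\frac{i^{2\kappa}}{1+(i/N_t)^{q(t)}}=N_t^{2\kappa}\phi_t(i/N_t). \tag{2}$$

**Grid.** Let $T=[s_*-a,\ s^*+a]$. Let $G\subset T$ be a finite set containing both endpoints, with spacings between $k_1\ell^{-c_1}$ and $k_2\ell^{-c_2}$, where $0<k_1<k_2$ and $c_1\ge c_2>1$. Its cardinality $m$ is at most $C\ell^{c_1}$. Klemelä's grid is the one with $a$ replaced by $0$.

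**Scale of estimators.** For $t\in T$ put
$$\widehat Q_t=\sum_i g_i(t)(y_i^2-\varepsilon^2),\qquad \sigma_t=\delta\Big(\sum_i g_i(t)^2\Big)^{1/2},\qquad \eta_t=d_t\sigma_t .$$
Let $\widehat Q_{s^\#}$ be any statistic. Klemelä makes a particular choice for the sake of the regular region, but the choice plays no role here.

**Adaptive estimator.** The rule of Lepski (1990) gives $Q_\varepsilon^*=\widehat Q_{\hat s}$, where
$$\hat s=\max\big\{t\in G\cup\{s^\#\}:\ |\widehat Q_t-\widehat Q_u|\le\eta_u\ \text{ for all }u\in G,\ u<t\big\}.$$

### 2.2 Results

With $r$ and the integrals evaluated at $s$, let
$$\varphi_{s,L}=\gamma_s^{\,r}L^{1-r},\qquad C_{s,p}=\Big(\frac{\beta(s)}{1-r}\Big)^{1-r}\Big(\frac{v(s)}{r}\Big)^{r},\qquad c_{s,p}=I_1^{-2(1-r)/p}I_3^{-r/2}I_4 .$$
These are the quantities (25)–(27) of Klemelä (2005). The normalised maximal risk is
$$\mathcal R_{s,L}(Q_\varepsilon,\psi)=\psi^{-\rho}\sup_{\theta\in\Theta_{s,L}}E_\theta|Q_\varepsilon-Q(\theta)|^\rho .$$

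**Theorem 1** *Let $2<p<\infty$, $\kappa\ge0$, $\rho\ge1$, and assume (1). For both $\alpha=1/2$ and $\alpha=1$,*
$$\limsup_{\varepsilon\to0}\ \sup_{(s,L)\in B}\mathcal R_{s,L}(Q^*_\varepsilon,\ C_{s,p}\varphi_{s,L})\le1. \tag{3}$$
*For $\alpha=1/2$, with the infimum over all estimators,*
$$\liminf_{\varepsilon\to0}\ \inf_{Q_\varepsilon}\ \sup_{(s,L)\in B}\mathcal R_{s,L}(Q_\varepsilon,\ c_{s,p}\varphi_{s,L})\ge1. \tag{4}$$

From now on $\psi_{s,L}=C_{s,p}\varphi_{s,L}$.

### 2.3 Discussion

#### 2.3.1 Sharpness for $p=4$

For $p=4$ we have $q=4s+1$, $I_3=I_2$ and $I_4=I_1+I_2$. Integrating the derivative of $x^{4\kappa+1}/(1+x^q)$ gives $I_1=(1-r)I_4$. Hence
$$C_{s,4}=c_{s,4}=I_4^{1/2}\,r^{-r/2}(1-r)^{-(1-r)/2}.$$

#### 2.3.2 Why the corrections are needed

*The square root.* Passing from $\alpha=1$ to $\alpha=1/2$ multiplies $\varphi_{s,L}$ by $[\rho(1-2r(s))\ell]^{-r(s)/2}$, which tends to zero uniformly on $B$. So (3) for $\alpha=1/2$ shows that the left side of (4) is zero for $\alpha=1$.

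For $\kappa=0$ and $\rho=2$, the corrected rate agrees with Theorems 1 and 2 of Cai and Low (2006). The faulty step in the manuscript is its inequality (89). There Chebyshev's inequality is used to show that a statistic is likely to exceed a level which lies above its mean.

*The grid.* Suppose that the grid starts at $s_*$. Then $|Q^*_\varepsilon-\widehat Q_{s_*}|\le\eta_{s_*}$ always holds. With $r=r(s_*)$, Lemmas 2 and 3 and identity (9) below give, for either $\alpha$,
$$\sup_{\Theta_{s_*,L}}\|Q^*_\varepsilon-Q(\theta)\|_\rho\ \ge\ \sup_{\Theta_{s_*,L}}\big(Q(\theta)-E_\theta\widehat Q_{s_*}\big)-\eta_{s_*}=\big((1-r)L-r+o(1)\big)\psi_{s_*,1}.$$
Since $\psi_{s_*,L}=L^{1-r}\psi_{s_*,1}$, the bound (3) fails when $L^*$ is large.

The proof below uses the extension of the grid only to cover $[s-a,s+a]$. On the original grid it therefore still gives (3) for $s_*+a\le s\le s^*-a$.

#### 2.3.3 Comparison with the earlier proof

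The estimator, the constants and the least favourable sequence are Klemelä's. From his proof we also keep the split according to whether $\hat s$ falls a little below $s$, and the absorption of the unknown $L$ into a small shift of $s$. Two changes remove most of the remaining work.

First, all the noise is handled by one inequality, valid for any weights dominated by a filter (Lemma 4). Differences of filters are dominated coordinatewise, so it applies to them too. The single norm $\|\cdot\|_n$ then controls both the maximum over the grid and the loss on rare events. This replaces the separate treatment of linear and quadratic noise, the truncated moment bounds and the auxiliary thresholds in his Lemmas 7–11 and 13 and Appendices E–I. The Laplace transform computation itself is standard; compare Laurent and Massart (2000).

Second, the lower bound is reduced to a law of large numbers for one likelihood ratio. It needs neither a symmetrisation of estimators nor Theorem 6 of Tsybakov (1998). The prior of random signs is classical; see Ingster (1993) and Efromovich and Low (1996). Truncation of the likelihood ratio is familiar from Lepski (1990) and Tsybakov (1998).

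## 3 Proof of Theorem 1

Write
$$\widehat Q_t-Q(\theta)=\xi(g(t))-b_t,$$
where
$$\xi(w)=\sum_i w_i(y_i^2-\varepsilon^2-\theta_i^2),\qquad b_t=\sum_i\big(i^{2\kappa}-g_i(t)\big)\theta_i^2\ \ge0 .$$
All estimates in Sections 3.1 and 3.2 are uniform in the smoothness indices, in $L\in[L_*,L^*]$ and in $\theta$.

### 3.1 Preliminary lemmas

We use two elementary facts. Since $2q(u)/p=2u+1/\bar p$, Hölder's inequality and its case of equality give, for $w_i\ge0$ and any real $u$,
$$\sup_{\theta\in\Theta_{u,L}}\sum_i w_i\theta_i^2=L\Big(\sum_i i^{-1}\big(w_i\,i^{-2u}\big)^{\bar p}\Big)^{1/\bar p}. \tag{5}$$

Next, let $f(x)=x^A(1+x^q)^{-D}$, with $(A,q,D)$ in a compact subset of $\{A>-1,\ q>0,\ qD-A>1\}$. Then, uniformly in these parameters,
$$N^{-1}\sum_i f(i/N)\to\int_0^\infty f\qquad(N\to\infty). \tag{6}$$
Indeed, the left side is $\int f(\lceil Nx\rceil/N)\,dx$. For a small $c>0$, all these $f$ lie below the decreasing integrable function $\min(x^{-1+c},x^{-1-c})$. So dominated convergence applies along every convergent sequence of parameters. The limit is a beta integral, hence positive and smooth in the parameters.

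The integrands of $I_1,\dots,I_4$ have this form. The value of $qD-A$ is $1+2\bar p(t-\kappa)$ for $I_1$ and $I_4$, at least twice that for $I_3$, and $2q(t)-4\kappa$ for $I_2$. By (1), all these values exceed $1$ on a neighbourhood of $[s_*,s^\#]$. In particular $q(t)>2\kappa$, so that $\phi_t\le1$.

**Lemma 2** *On $T$ the functions $d_t$ and $N_t$ are decreasing, and, with primes denoting derivatives in $t$,*
$$\ell^{1/3}\le d_t\le\rho\ell,\qquad (\log d_t)'=O(1/\Delta),\qquad \log N_t\asymp\ell,\qquad -(\log N_t)'\asymp\ell .$$
*Moreover,*
$$\sigma_t\sim\delta\, v(t)N_t^{2\kappa+1/2},\qquad \eta_t\asymp N_t^{-2(t-\kappa)}\asymp\gamma_t^{r(t)} .$$

*Proof.* The claims on $d_t$ follow from $1-2r(t)=4(s^\#-t)/(4t+1)\in[c\Delta,1]$. By (2),
$$\log N_t=\frac{2(\ell+h(t))}{4t+1},$$
where $h$ and $h'$ are $O(n)$. This gives the claims on $N_t$. The formula for $\sigma_t$ is (6), and the last claim follows from $\gamma_t\asymp N_t^{-2t-1/2}$. □

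**Lemma 3** *For $t\in T$ and $|u-t|\le a$,*
$$\sup_{\theta\in\Theta_{u,L}}b_t\sim L\,\beta(t)\,N_t^{-2(u-\kappa)} .$$

*Proof.* Put $N=N_t$, $q=q(t)$ and $x_i=i/N$. Then $i^{2\kappa}-g_i(t)=N^{2\kappa}x_i^q\phi_t(x_i)$ and $\bar p(q-2t)-1=q$. By (5), the supremum equals
$$LN^{-2(u-\kappa)}\Big(N^{-1}\sum_i x_i^{\,q+2\bar p(t-u)}\phi_t(x_i)^{\bar p}\Big)^{1/\bar p}.$$
Now use (6) and $t-u\to0$. □

**Lemma 4** *Let $t\in T$, $\theta\in\Theta_{t-a,L^*}$, and $|w_i|\le g_i(t)$ for all $i$. Then*
$$P_\theta\big(|\xi(w)|>\lambda\sigma_t\big)\le4e^{-\lambda^2/2}\quad(0\le\lambda\le d_t),\qquad\quad \|\xi(w)\|_n\le Cn\sigma_t .$$

*Proof.* Put $N=N_t$ and $V=4\varepsilon^2\sigma_t^{-2}\sum_i g_i(t)^2\theta_i^2$. We first show that $V$ is negligible.

The number $u=t-1/4+\Delta/2$ satisfies $-1/4\le u\le\min(2\kappa,\,t-a)$. Thus $\theta\in\Theta_{u,L^*}$. Since $2q(t)-4\kappa>1$, we also have $x^{-2u}\phi_t(x)^2\le\min(1,x^{-1/2})$. So (5) gives $\sum_i g_i(t)^2\theta_i^2\le C\ell N^{4\kappa-2u}$, and by Lemma 2 and (2),
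$$V\le C\ell\,\delta^{-1}N^{-2t-1/2-\Delta}\le C\ell\, d_tN^{-\Delta}.$$

Let $|\lambda|\le d_t$ and $h_i=2\lambda\varepsilon^2w_i/\sigma_t$. Since $g_i(t)\le N^{2\kappa}$, we have $\tau:=\sup_i|h_i|\le Cd_tN^{-1/2}$. Hence $d_t^2(\tau+V)\le C\ell^4e^{-c\Delta\ell}\to0$.

The terms of $\xi(w)$ are independent and centred, with summable variances. Gaussian integration and Fatou's lemma give
$$\log E_\theta e^{\lambda\xi(w)/\sigma_t}\le\sum_i\Big(-\frac{\log(1-h_i)+h_i}{2}+\frac{h_i^2\theta_i^2}{2\varepsilon^2(1-h_i)}\Big)\le\frac{\lambda^2}{2}\cdot\frac{1+V}{1-\tau}\le\frac{\lambda^2}2+\log2 .$$
The middle step uses $-\log(1-h)-h\le h^2/(2-2|h|)$.

The tail bound now follows from Markov's inequality. The moment bound follows from the cases $\lambda=\pm1$ and $|x|^n\le n^ne^{|x|}$. □

### 3.2 Lemmas for the upper bound

Let $(s,L)\in B$, $\theta\in\Theta_{s,L}$ and $\psi=\psi_{s,L}$.

**Lemma 5** $\ \big\|(Q^*_\varepsilon-Q(\theta))\,I(\hat s<s-a)\big\|_\rho=o(\psi)$.

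*Proof.* Let $t\in G$ with $t<s-a$, and let $t^+$ be the next grid point. The spacings are $o(a)$, so $t^+\le s-a/2$. If $\hat s=t$, then
$$|\widehat Q_{t^+}-\widehat Q_u|>\eta_u\quad\text{for some }u\in G,\ u\le t. \tag{7}$$

We first bound the bias in (7). For every grid point $u\le t^+$ we have $\theta\in\Theta_{u+a/2,L}$, so Lemmas 2 and 3 give
$$b_u\le C\eta_uN_u^{-a}\le C\eta_ue^{-c\sqrt n}=o(\eta_u/n).$$
Also $\eta_{t^+}\le C\eta_u$, because $d$ and $N$ are decreasing. Hence $|b_{t^+}-b_u|\le\eta_u/n$.

For the noise in (7), note that
$$|g_i(t^+)-g_i(u)|\le g_i(u)\qquad\text{for all } i.$$
Indeed, if $i\le N_u$ then $0\le g_i(t^+)\le i^{2\kappa}\le2g_i(u)$. If $i>N_u$ then $0\le g_i(t^+)\le g_i(u)$, since $N_{t^+}\le N_u$ and $q(t^+)\ge q(u)$.

So Lemma 4 applies at the index $u$ to $w=g(t^+)-g(u)$, with $\lambda=(1-1/n)d_u$. For either value of $\alpha$ we have $d_u^2\ge d_t^2\ge\rho(1-2r(t))\ell$. A union bound in (7) therefore gives
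$$P_\theta(\hat s=t)\le4m\,\delta^{\rho(1/2-r(t))(1-2/n)}. \tag{8}$$

By the bound on $b_t$ and Lemmas 2 and 4,
$$\|\widehat Q_t-Q(\theta)\|_n\le b_t+Cn\sigma_t\le C\eta_t\le C\ell\,\delta^{r(t)}.$$
By Hölder's inequality and (8), the norm in the lemma is thus at most
$$\sum_{t\in G,\ t<s-a}\|\widehat Q_t-Q(\theta)\|_n\ P_\theta(\hat s=t)^{1/\rho-1/n}\le Cm^2\ell\,\delta^{1/2-C/n}.$$
This is $o(\psi)$, because $\psi\ge c\,\delta^{r(s)}\ge c\,\delta^{1/2-c\Delta}$, $n\Delta\to\infty$ and $m\le C\ell^{c_1}$. □

**Lemma 6** $\ \big\|(Q^*_\varepsilon-Q(\theta))\,I(\hat s\ge s-a)\big\|_\rho\le(1+o(1))\,\psi$.

*Proof.* Let $r=r(s)$ and $N=L^{2/(4s+1)}N_s$. Then
$$\frac{L\beta(s)N^{-2(s-\kappa)}}{1-r}=\frac{\gamma_s\,v(s)N^{2\kappa+1/2}}{r}=\psi. \tag{9}$$
The first equality is (2). For the second, take the geometric mean of the two equal fractions with weights $1-r$ and $r$; the powers of $N$ cancel.

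By Lemma 2, $\log N_t$ falls by at least $c\sqrt n$ across each of $[s-a,s]$ and $[s,s+a]$. Between neighbouring grid points it falls by $o(1)$. Since $\log(N/N_s)$ is bounded, there is $t_0\in G\cap[s-a,s+a]$ with $N_{t_0}\sim N$. Also $d_{t_0}\sim d_s$, since $a=o(\Delta)$.

Let $W=G\cap[s-a,t_0]$. For $t\in W$ we have $N_{t_0}\le N_t\le e^{C\sqrt n}N_{t_0}$. Lemmas 2 and 3 and (9) now give
$$\eta_{t_0}\sim r\psi,\qquad \max_{t\in W}b_t\le(1-r+o(1))\,\psi,\qquad \max_{t\in W}\sigma_t\le Ce^{C\sqrt n}\,\frac{\eta_{t_0}}{d_{t_0}}\le Ce^{C\sqrt n-n/3}\,\psi .$$

If $\hat s\ge s-a$, then either $\hat s\in W$, or $\hat s>t_0$ and $|Q^*_\varepsilon-\widehat Q_{t_0}|\le\eta_{t_0}$. In both cases
$$|Q^*_\varepsilon-Q(\theta)|\le\eta_{t_0}+\max_{t\in W}b_t+\max_{t\in W}|\xi(g(t))| .$$
The first two terms add up to at most $(1+o(1))\psi$. For the third, Lemma 4 and $m^{1/n}\le C$ give
$$\Big\|\max_{t\in W}|\xi(g(t))|\Big\|_\rho\le m^{1/n}\max_{t\in W}\|\xi(g(t))\|_n\le Cn\,e^{C\sqrt n-n/3}\,\psi=o(\psi).\qquad\square$$

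### 3.3 Lower bound

**Lemma 7** *Let $\alpha=1/2$, and fix $s\in[s_*,s^\#)$ and $L>0$. Suppose that, along a sequence $\varepsilon\to0$, the estimators $Q_\varepsilon$ satisfy $E_0|Q_\varepsilon|^\rho\le\delta^{\rho/2-o(1)}$. Then, along that sequence,*
$$\liminf\ \mathcal R_{s,L}(Q_\varepsilon,\ c_{s,p}\varphi_{s,L})\ge1 .$$

*Proof.* Fix $0<\zeta<1$, on which constants may now depend, and write $d=d_s$. Let $\theta_i\ge0$ be given by $\theta_i^2=H\phi_s(i/M)^{2/(p-2)}$, where $H$ and $M$ solve
$$HM^{1/2}I_3^{1/2}=\zeta\gamma_s,\qquad HM^{2s+1}I_1^{2/p}=\zeta L .$$
Then $M\asymp\gamma_s^{-2/(4s+1)}$ and, with $r=r(s)$, we have $HM^{2\kappa+1}=(HM^{1/2})^r(HM^{2s+1})^{1-r}$. So (6) gives
$$\sum_i i^{q(s)}\theta_i^p\sim(\zeta L)^{p/2},\qquad \sum_i\theta_i^4\sim\zeta^2\gamma_s^2,\qquad Q(\theta)\sim HM^{2\kappa+1}I_4=\zeta\, c_{s,p}\varphi_{s,L}.$$
Thus all the sequences $(\pm\theta_i)$ lie in $\Theta_{s,L}$, and they share the same value of $Q$. The numbers $\mu_i=\theta_i/\varepsilon$ are square summable and satisfy
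$$\sum_i\mu_i^4\sim2\zeta^2d^2,\qquad \sup_i\mu_i^2\le CdM^{-1/2}\to0 .$$

Let $\bar P$ be the law of the observations when the signs are independent and uniform. Then
$$\Lambda:=\log\frac{d\bar P}{dP_0}=\sum_i\Big(\log\cosh(\mu_iy_i/\varepsilon)-\frac{\mu_i^2}{2}\Big).$$
Under $\bar P$ the summands are independent, and $|y_i|/\varepsilon$ is distributed as $|z_i+\mu_i|$. On the whole real line,
$$\log\cosh x=\frac{x^2}2-\frac{x^4}{12}+O(x^6),\qquad 0\le\log\cosh x\le\frac{x^2}2 .$$
So the $i$th summand has mean $\mu_i^4/4+O(\mu_i^6)$ and variance $O(\mu_i^4)$. By Chebyshev's inequality, $\Lambda/d^2\to\zeta^2/2$ in $\bar P$-probability.

Consider the event $F=\{Q_\varepsilon>(1-\zeta)Q(\theta)\}$. Since $Q(\theta)\ge c\,\delta^r$, the hypothesis and Markov's inequality give
$$P_0(F)\le\delta^{\rho(1/2-r)-o(1)}=e^{-(1-o(1))d^2/2}.$$
The last equality is where $\alpha=1/2$ is used. As $\zeta^2<\zeta<1$,
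$$\bar P(F)\le e^{\zeta d^2/2}P_0(F)+\bar P(\Lambda>\zeta d^2/2)\to0 .$$

Outside $F$ the error is at least $\zeta Q(\theta)\sim\zeta^2c_{s,p}\varphi_{s,L}$. The maximal risk is at least the average risk over the signs, so the lower limit in the lemma is at least $\zeta^{2\rho}$. Let $\zeta\uparrow1$. □

### 3.4 Finishing the proof of Theorem 1

Adding the bounds of Lemmas 5 and 6 gives (3).

Suppose that (4) fails. Then, along a sequence $\varepsilon\to0$, there are estimators whose normalised risk is at most a constant less than $1$ throughout $B$. Take $s=s^*$ and $\theta=0$. Since $c_{s^*,p}$ is bounded and $r(s^*)\to1/2$,
$$E_0|Q_\varepsilon|^\rho\le C\gamma_{s^*}^{\rho\, r(s^*)}=\delta^{\rho/2-o(1)} .$$
Lemma 7 at $(s_*,L_*)$ gives a contradiction. □

## References

[1] Cai, T. T. and Low, M. G. (2006). Optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **34** 2298–2325.

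[2] Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* **6** 290–323.

[3] Efromovich, S. and Low, M. (1996). On optimal adaptive estimation of a quadratic functional. *Ann. Statist.* **24** 1106–1125.

[4] Giné, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli* **14** 47–61.

[5] Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives I–III. *Math. Methods Statist.* **2**.

[6] Klemelä, J. (2005). Sharp adaptive estimation of quadratic functionals. Manuscript with appendices, March 17, 2005. Journal version: *Probab. Theory Related Fields* **134** (2006) 539–564.

[7] Klemelä, J. and Tsybakov, A. B. (2001). Sharp adaptive estimation of linear functionals. *Ann. Statist.* **29** 1567–1600.

[8] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

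[9] Lepski, O. V. (1990). One problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[10] Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.
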